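# Scheduling with Untrusted Predictions: The Price of Avoiding Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler has an *anomaly* when a job finishes later because some job turned out to be shorter. We determine the cost of excluding anomalies when minimizing the total flow time of $n$ preemptive jobs with release dates on a single machine, given predicted processing times of multiplicative distortion $\mu$. For every $\mu$ bounded away from 1, the best ratio of a randomized anomaly-free algorithm is
$$\Theta(\min\{\mu,\log n\}+\log\log n).$$
The lower bound holds even for offline rules that know all actual processing times. Hence every constant-competitive algorithm has anomalies, even if the predictions are accurate to within one percent. The upper bound is achieved online and non-clairvoyantly, by placing buffers of random capacity in a tree of priority queues. Given an upper bound $n$ on the number of jobs, a single anomaly-free algorithm is $O(\log\log n)$-competitive when the predictions meet a fixed tolerance, and $O(\log n)$-competitive when they are arbitrary.

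## 1 Introduction

A scheduler that relies on predicted processing times will often see a job end earlier than expected. This frees the machine, so one would like it to harm nobody. A scheduler with this property can also be validated by one simulation with upper bounds on the processing times, since every deadline met in the simulation is then met in reality.

The analogous property of the objective value is called *monotonicity*. [Purohit *et al.*, 2018] use it to combine a *consistent* algorithm, which is good under accurate predictions, with a *robust* one, which is never very bad. [Bampis *et al.*, 2022] carry this approach over to jobs with release dates, using the Shortest Remaining Predicted Processing Time (SRPPT) rule. With release dates, however, monotonicity is delicate, and Section 2 shows that SRPPT does not have it. We ask whether another algorithm can use predictions well without anomalies, or whether the two goals conflict.

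**Problem formulation and Contributions.** Jobs arrive over time on a single machine and may be preempted. At its release date $r_j$, job $j$ reveals a prediction $y_j$. Its actual processing time $x_j$ is learned only at its completion time $C_j$. We minimize the total *flow time* $\sum_j(C_j-r_j)$. This objective has the same optimal schedules and the same anomalies as $\sum_jC_j$, but it is harder to approximate. An algorithm is *anomaly-free* if decreasing actual processing times, with everything else fixed, never increases any $C_j$.

In Section 3.1 we give a randomized anomaly-free algorithm with competitive ratio $O(\mu+\log\log n)$. It knows neither the distortion $\mu$ nor $n$. In Section 3.2 we make it robust. Given an upper bound $n$ and a tolerance $\nu$, the ratio is $O(\nu+\log\log n)$ if $y_j\le x_j\le\nu y_j$ for all $j$, and $O(\nu\log n)$ in any case.

In Section 4 we prove matching lower bounds that do not rely on any lack of information. For each fixed $\mu>1$, every anomaly-free rule has ratio $\Omega(\log\log n)$, even if it is offline, clairvoyant, and anomaly-free only in expectation. If it is anomaly-free for every outcome of its coins, its ratio is also $\Omega(\min\{\mu,\log n\})$. Thus, once anomalies are excluded, knowing the future and the exact processing times improves the best ratio by only a constant factor.

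**Related Work.** Scheduling anomalies go back to [Graham, 1969]. In real-time systems their absence is studied as predictability [Ha and Liu, 1994] and sustainability [Baruah and Burns, 2006]. Monotonic algorithms are combined by time sharing in [Purohit *et al.*, 2018; Bampis *et al.*, 2022; Lindermayr and Megow, 2022], and [Lassota *et al.*, 2023] show how to share time without monotonicity. These works treat completion time objectives.

For flow time with known processing times, Shortest Remaining Processing Time (SRPT) is optimal [Schrage, 1968]. Without predictions, the best randomized ratio is $\Theta(\log n)$ [Motwani *et al.*, 1994; Kalyanasundaram and Pruhs, 2003; Becchetti and Leonardi, 2004], and the best deterministic ratio is polynomial in $n$ [Bruchhold *et al.*, 2026]. The closest line of work uses approximate processing times [Becchetti *et al.*, 2004; Azar *et al.*, 2021; Azar *et al.*, 2022] and culminates in the optimal $O(\mu)$-competitive algorithm of [Gupta *et al.*, 2026]. By our lower bound, no algorithm with that guarantee is anomaly-free. We know of no earlier lower bound on flow time derived from the absence of anomalies, and of no earlier anomaly-free algorithm with ratio $o(\log n)$ for constant $\mu>1$.

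We borrow several ideas. Postponing a preemption for a bounded time is common in real-time scheduling [Buttazzo *et al.*, 2013]. The random thresholds of Section 3.2 are those of randomized multilevel feedback [Kalyanasundaram and Pruhs, 2003]. Theorem 9 ends with a fractional form of the $\Omega(L\log L)$ bound for two-hop covers of a path on $L$ vertices [Alon and Schieber, 1987]. Theorem 10 uses the standard non-clairvoyant hard distribution [Motwani *et al.*, 1994; Azar *et al.*, 2022]; its new step extends the bound to clairvoyant rules.

## 2 Notations and Preliminaries

Jobs are numbered in order of release, and simultaneous releases are handled in this order. We assume $x_j,y_j\ge1$, and $n\ge4$ is an upper bound on the number of jobs. Logarithms are binary, and $z^+=\max\{z,0\}$. The predictions have *distortion* $\mu=\mu_1\mu_2$ if $y_j/\mu_1\le x_j\le\mu_2y_j$ for all $j$, where $\mu_1,\mu_2\ge1$.

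A job is *active* if it is released and unfinished. We write $e_j(t)$ for its elapsed time, $x_j(t)=x_j-e_j(t)$ for its remaining time, and $F_j=C_j-r_j$. The total flow time is the integral of the number of active jobs, and OPT is its minimum. A randomized algorithm has ratio $c$ if $\mathbb E\sum_jF_j\le c\cdot\mathrm{OPT}$ on every fixed instance.

**Definition 1 (Anomaly-freeness).** *An algorithm is* anomaly-free *if, for all release dates, predictions and outcomes of its coins, $x\le x'$ coordinatewise implies $C_j(x)\le C_j(x')$ for every $j$. It is* anomaly-free in expectation *if $x\le x'$ implies $\mathbb E\,C_j(x)\le\mathbb E\,C_j(x')$ for every $j$.*

The monotonicity of [Purohit *et al.*, 2018] requires the inequality only for $\sum_jC_j$, so our algorithms are monotonic. Our lower bounds need the inequality for each job, since OPT itself is monotonic.

**An Anomaly of SRPPT.** SRPPT runs an active job that minimizes $y_j-e_j(t)$. Consider the jobs $(r_j,y_j,x_j)=(0,2,4),(0,6,100),(5,4,4)$. Job 3 preempts job 2, and the completion times are $4,108,9$. If $x_1$ drops to 2, job 3 no longer preempts job 2, and the completion times are $2,102,106$. Their sum rises from 121 to 210. So the monotonicity claimed in Lemma 6 of [Bampis *et al.*, 2022] fails, although this does not by itself refute their competitive ratios.

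## 3 Online Algorithms

Running the job with the smallest prediction is anomaly-free, but it can accumulate almost finished jobs. This happens when jobs of halving sizes arrive, each just before its predecessor would end. We therefore let older work continue for a random time before it is preempted. These delays must remove almost finished jobs without creating many new ones, and without creating anomalies.

### 3.1 A Consistent Algorithm

For use in Section 3.2, we allow a job to be cut into consecutive *pieces*. Each piece has a *class*, which is a positive integer, and classes increase along the job. The elapsed times at which the pieces start are fixed at release, independently of $x_j$. The job ends at elapsed time $x_j$, and all later pieces are empty. The *last class* of a job is that of its last non-empty piece.

For parameters $A\ge2$ and $B\ge1$, we use three conditions, the third of which implies the second.

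- **(C1)** For every job and every $i$, its pieces of class at most $i$ have total length at most $B2^i$.
- **(C2)** A job with a non-empty piece of class $i$ has $x_j\ge2^i/A$.
- **(C3)** Every non-empty piece of class $i$ has length at least $2^i/A$.

#### Algorithm

A *node* is an interval of classes $v=[q2^h,(q+1)2^h)$, with integers $q\ge1$ and $h\ge0$. Its size is $|v|=2^h$ and its lowest class is $a(v)$. Nodes of size one are *leaves*. The others are *inner* nodes and have a lower and an upper half as children. The nodes form a forest with roots $[2^h,2^{h+1})$.

Order the nodes by increasing $a(v)$, larger nodes first in case of ties, and denote this order by $\preceq$. Each subtree is then contiguous and begins with its root. Put
$$K_v=2^{a(v)}/|v|^2 .$$
Each inner node independently draws a *capacity* $\varepsilon_v$, uniform in $[0,K_v]$.

Every node has a queue of work, and the machine always executes the front of the first non-empty queue. When a job is released, we do the following.

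1. **Refill** the inner nodes in the order $\preceq$. To refill $v$, repeatedly move work from the front of the first non-empty queue strictly below $v$ to the back of the queue of $v$. Stop when $v$ holds $\varepsilon_v$ units or nothing is left below it.
2. **Insert** each piece of the new job at the back of the leaf of its class.

Refilling may split a piece, but it never changes the order of the existing work. It only changes where new work is inserted. In particular, the pieces of one class are executed in order of release.

*Buffered Shortest Predicted Processing Time (BSPPT)* is this algorithm with each job $j$ forming a single piece of class $c_j=\lfloor\log y_j\rfloor+1$.

#### Example

Suppose a job of class 5 is alone when a job of class 4 arrives. The nodes containing both classes are $[4,8)$ and $[4,6)$. The older job continues for up to $\varepsilon_{[4,8)}+\varepsilon_{[4,6)}$ time units and is preempted only if it is still unfinished. A job of class 3 would have preempted it immediately.

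The description above mentions amounts of work that the scheduler does not know. We first check that it does not need them.

**Lemma 1.** *The algorithm can be executed online and non-clairvoyantly.*

*Proof.* Let $\sigma_j$ be its schedule for the first $j$ jobs. After job $j$ is inserted, let the *marker* $M_u\ge r_j$ be the time at which $\sigma_j$ exhausts the current contents of all queues $p\preceq u$. We show by induction that $\sigma_j$ can be executed non-clairvoyantly, with every marker recognized when it is reached.

At the release of $j$, each marker of $\sigma_{j-1}$ is replaced by its maximum with $r_j$. Let $v^-$ be the predecessor of an inner node $v$, and let $v^+$ be the last node of its subtree. Refilling $v$ performs
$$M_u\leftarrow\max\{M_u,\min\{M_{v^-}+\varepsilon_v,M_{v^+}\}\}\qquad(u\subseteq v).$$
Maxima, minima and known non-negative shifts of recognizable times are recognizable.

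To execute $\sigma_j$, run $\sigma_{j-1}$ as a subroutine. At the marker of leaf $i$, pause it and run the class-$i$ piece of $j$, if any, until that piece or the job ends. The new marker of $u$ is reached once the old one is reached and the pieces at leaves $p\preceq u$ are done. Finally, $\sigma_j$ agrees with $\sigma_{j-1}$ before $r_j$, so the execution is online. ∎

#### Analysis Step I: Remaining Work

This step assumes only (C1) and (C2), and holds for every choice of the capacities. For $b\ge1$, consider a non-idling *reference machine* that receives only the pieces of class less than $b$, each at the release date of its job. Let $W_b(t)$ be its unfinished work, which is non-decreasing in $b$. Also let
$$\lambda_u=\sum_{p\supsetneq u}\varepsilon_p\le K_u\left(\tfrac14+\tfrac1{16}+\cdots\right)=K_u/3 .$$

**Lemma 2.** *The queues $p\prec u$ always hold at most $W_{a(u)}(t)+\lambda_u$ work in total. Consequently, if $b\in\{a(v),a(v)+|v|\}$, the algorithm has at most $W_b(t)+K_v/3$ unfinished work of class less than $b$.*

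*Proof.* While the queues before $u$ contain work, their content decreases at rate one, so execution preserves the bound. An insertion adds the same amount to both sides. Refilling $p$ can increase their content only if $u\subsetneq p$. If it does, all queues strictly between $p$ and $u$ become empty. The content is then at most
$$W_{a(p)}(t)+\lambda_p+\varepsilon_p\le W_{a(u)}(t)+\lambda_u .$$

All unfinished work of class less than $a(u)$ lies before $u$. For $b=a(v)$, take $u=v$. For $b=a(v)+|v|$, take the largest node $u$ that starts at $b$. Its proper ancestors are proper ancestors of $v$, so $\lambda_u\le\lambda_v$. ∎

Only few classes matter. By (C2), no non-empty piece has class above $c_{\max}=\lfloor\log(A\max_jx_j)\rfloor$. Let $c_{\min}=\max\{1,c_{\max}-\lceil\log(n^2AB)\rceil\}$, and call $\{c_{\min},\dots,c_{\max}\}$ the *window*.

Suppose the last class of a job is below the window. It waits only for work in the queues before leaf $c_{\min}$, including pieces inserted there later. By Lemma 2 and (C1), its flow time is at most $nB2^{c_{\min}-1}+2^{c_{\min}}/3\le nB2^{c_{\min}}$. If such jobs exist, their total flow time is therefore at most
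$$n^2B2^{c_{\min}}\le2^{c_{\max}}/A\le\mathrm{OPT}.\tag{1}$$

Now fix a time $t$ that is not a release date, and ignore the jobs released after it. Let $S$ be the set of jobs active at $t$ under SRPT, and let $k=|S|$. Both schedules are non-idling, so our algorithm has no active job if $k=0$. Assume $k\ge1$.

Let $s_b$ be the latest time $s\le t$ at which reference machine $b$ has finished all work released strictly before $s$. Then $t=s_1\ge s_2\ge\cdots$. Let $g(j)$ be the least $i$ with $r_j\ge s_{i+1}$, or $\infty$ if there is none. Thus $g(j)<b$ exactly when $r_j\ge s_b$. For a node $v=[a,b)$, define
$$\delta_v=\frac{K_v}{3}+2B\sum_{j\in S:\,g(j)<b}2^{g(j)}.$$
None of $s_b$, $g(j)$ and $\delta_v$ depends on the capacities.

**Lemma 3.** *Let $v=[a,b)$ be a node.*

*(i) For $d\in\{a,b\}$, the jobs released at or after $s_d$ have received, by time $t$, at most $K_v/3$ processing on pieces of class at least $d$.*

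*(ii) Let $Y$ be the work of class less than $b$ that is unfinished at $t$ and belongs to jobs released before $s_b$. Then*
$$Y+\sum_{j\notin S:\,r_j\ge s_b}x_j(t)\le\delta_v .$$

*Proof.* Call a job *new* if $r_j\ge s_b$. The new jobs bring exactly $W_b(t)+t-s_b$ work of class less than $b$. By Lemma 2, the algorithm has executed at least
$$t-s_b-K_v/3+Y\tag{2}$$
of this work. New jobs run only after $s_b$, so (i) follows for $d=b$. The same argument applies to $d=a$.

Applying (i) to the leaf $g(j)$, together with (C1), gives $e_j(t)\le(B+\frac13)2^{g(j)}\le2B2^{g(j)}$ for every new job. The new jobs outside $S$ have total size at most $t-s_b$, because SRPT completes them by $t$. Their total elapsed time is at least (2) minus the elapsed times of the new jobs in $S$. Subtracting gives (ii). ∎

We partition the window into nodes, called *parts*. Each class of the window that equals $g(j)$ for some $j\in S$ is a *marked* part by itself. The other classes form at most $k+1$ intervals. We split each of them into the maximal nodes it contains, and call these parts *free*.

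An interval contains at most two maximal nodes of each size, so there are at most $5k$ parts of each size. The number of possible sizes is $H=O(\log\log(nAB))$.

Let $v(c)$ be the part containing class $c$. Every job counted in $\delta_{v(c)}$ has $g(j)\le c$. Summing geometric series over the window gives
$$\sum_c\frac{\delta_{v(c)}}{2^c}\le\frac23\sum_{\text{parts }v}\frac1{|v|^2}+4Bk\le9Bk.\tag{3}$$

#### Analysis Step II: Almost Finished Jobs

A bound on remaining work says little about almost finished jobs. This is where the random capacities are used. The *$u$-sequence* of the first $q$ jobs is all their work with class in $u$, listed in its order of execution in $\sigma_q$. Later releases do not change this order.

**Lemma 4.** *Fix pieces satisfying (C3), an inner node $u$, an index $q$, and $\delta<2^{a(u)}/A$. With probability at most $\delta/K_u$, the last $\delta$ units of the $u$-sequence of the first $q$ jobs contain work from both children of $u$.*

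*Proof.* Fix all capacities except $\varepsilon=\varepsilon_u$. Let $p_j$ and $p'_j$ be the work of job $j$ in the lower and the upper child, respectively. By (C3), each is zero or larger than $\delta$. We may assume that $p_j>0$ for some $j\le q$. Put $P_j=\sum_{i\le j}(p_i+p'_i)$.

Consider the moment after the refills and before the insertion of $j$. Let $\rho_j$ be the amount of work that has left the subtree of $u$, by execution or by moving to an ancestor. The total amount in this subtree and the amounts in all other queues evolve independently of how work is arranged inside the subtree. Hence $\rho_j$ does not depend on $\varepsilon$.

At this moment, the $u$-sequence has four consecutive segments: the work that has left, the queue of $u$, the lower subtree, and the upper subtree. The first two end at position
$$\pi_j=\min\{\rho_j+\varepsilon,P_{j-1}\}.$$
Let $f_j$ be the position at which the lower work ends after $j$ is inserted, with $f_0=0$. If $p_j=0$, then $f_j=f_{j-1}$. Otherwise $f_j=\max\{f_{j-1},\pi_j\}+p_j$. Unrolling this recurrence, the final run of upper work has length
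$$G(\varepsilon)=P_q-f_q=\min_{j\le q:\,p_j>0}\Big((P_{j-1}-\rho_j-\varepsilon)^++\sum_{i=j}^qp'_i\Big).$$

After the last job with $p_j>0$ is inserted, the lower subtree holds more than $\delta$ consecutive units of lower work. They end at position $f_q$, and later insertions go behind them. So the last $\delta$ units can contain both kinds of work only if $0<G(\varepsilon)<\delta$.

The function $G$ is continuous, piecewise linear and non-increasing. If $0<G(\varepsilon)<\delta$, every minimizing $j$ has $\sum_{i=j}^qp'_i=0$, so $G$ has slope $-1$ at $\varepsilon$. These values of $\varepsilon$ therefore form an interval of length at most $\delta$. ∎

**Lemma 5.** *For fixed pieces satisfying (C1) and (C3), the expected total flow time is $O(AB+\log\log n)\cdot\mathrm{OPT}$.*

*Proof.* We count the jobs outside $S$ that are active at $t$ and whose last class is in the window. By Lemma 3(ii), those with last class $c$ have total remaining time at most $\delta_{v(c)}$. Call such a job *almost finished* if $x_j(t)<2^c/(2A)$. By (3), at most $18ABk$ of the jobs we count are not almost finished.

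An almost finished job has received more than $2^c/(2A)$ processing on its last piece. Pieces of one class run in order of release, so there is at most one such job per class. By (3), at most $k+18ABk$ classes are marked or satisfy $\delta_{v(c)}\ge2^c/(2A)$. It remains to treat the other classes.

For a free part $v=[a,b)$, let $\mathcal P_v$ be the set of jobs released before $s_a$. It is a prefix of the jobs and does not depend on the capacities. By Lemma 3(i), it contains every almost finished job with last class in $v$ that we have not yet counted. Since $v$ is free, every job of $S\cap\mathcal P_v$ is released before $s_b$. By Lemma 3(ii), the jobs of $\mathcal P_v$ thus have at most $\delta_v$ unfinished work with class in $v$.

Say that an inner node $u\subseteq v$ *splits* if $\mathcal P_v$ has unfinished work in classes of both its children. The number of classes of $v$ in which $\mathcal P_v$ has unfinished work is at most one plus the number of splitting nodes. The unfinished work of $\mathcal P_v$ with class in $u$ is a suffix of its $u$-sequence, of length at most $\delta_v$. By Lemma 4,
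$$\Pr[u\text{ splits}]\le\min\{1,(|u|^2+A)\,\delta_v\,2^{-a(u)}\},$$
where the term $A$ covers the case $\delta_v\ge2^{a(u)}/A$. The function $\min\{1,\cdot\}$ is subadditive, so we can sum the terms of $\delta_v$ separately.

For one part $v$, the term $K_v/3$ contributes at most
$$\frac{2}{3|v|^2}\sum_{h=1}^{\log|v|}(4^h+A)\le1+\frac A{|v|}.$$
Over all parts this is at most $5kH+10Ak$.

A job $j\in S$ contributes only to nodes with $a(u)>g(j)$. If $|u|=2^h$, it contributes at most $\min\{1,2^{\Lambda+g(j)-a(u)}\}$, where $\Lambda=2h+\log(4AB)$. At most $1+\Lambda/2^h$ of these nodes have $a(u)\le g(j)+\Lambda$, and the others contribute at most 2 together. Summing over $h$ gives $O(H+\log(AB))$ per job of $S$.

Adding one for each of the at most $5kH$ parts, and $k$ for the jobs of $S$, the expected number of active jobs with last class in the window is $O(AB+H)\,k$. Integrate over $t$, add (1), and use $H=O(AB+\log\log n)$. ∎

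**Theorem 6.** *BSPPT has competitive ratio $O(\mu+\log\log n)$ on instances of distortion $\mu$, without knowing $\mu$ or $n$.*

*Proof.* Since $2^{c_j-1}\le y_j<2^{c_j}$, Lemma 5 applies with $A=2\mu_1$ and $B=\mu_2$. ∎

**Lemma 7.** *The algorithm is anomaly-free, for every way of cutting the jobs and however wrong the predictions are.*

*Proof.* Fix the capacities and the cutting points. Let $w_u$ be the amount of work in queue $u$. Executing for $\tau$ time units performs
$$w_u\leftarrow\min\Big\{w_u,\Big(\sum_{p\preceq u}w_p-\tau\Big)^+\Big\}.$$
Refilling $v$ performs, simultaneously,
$$w_v\leftarrow\min\Big\{\varepsilon_v,\sum_{p\subseteq v}w_p\Big\},\qquad w_u\leftarrow\min\Big\{w_u,\Big(\sum_{v\preceq p\preceq u}w_p-\varepsilon_v\Big)^+\Big\}\quad(u\subsetneq v).$$
An insertion adds piece lengths, which are non-decreasing in $x$. All these maps are coordinatewise non-decreasing, and they are applied at times that do not depend on $x$. So $w$ is non-decreasing in $x$ at all times.

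For a job $j$, let $w^j_u$ count only the work in queue $u$ that is not behind the end of $j$. Just after $j$ is inserted, $w^j$ equals $w$ up to the leaf of its last class, and is zero afterwards. This vector is non-decreasing in $x$, because the last class is too.

Execution and refilling preserve the order of the work, so they act on $w^j$ by the same formulas. A later piece of class $i$ is added to $w^j$ exactly when $w^j$ is positive on some queue after leaf $i$. This update is also non-decreasing. Hence $w^j$ is non-decreasing in $x$ at all times after $r_j$. Since $j$ is active exactly while $w^j\ne0$, the lemma follows. ∎

### 3.2 A Preferential Algorithm

We now give preference to the predictions without depending on them. Each job is cut as in randomized multilevel feedback, except that no cut is made in the range where it is predicted to end.

Let $n$ and a tolerance $\nu\ge1$ be given. Put $\gamma=16\ln n$ and $\Delta=\lceil\log\nu\rceil+3$. In *Preferential BSPPT*, job $j$ has a piece of every class $i$ except those with $c_j<i<c_j+\Delta$. Its piece of class 1 starts at elapsed time 0. Its piece of class $i\ge2$ starts at
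$$2^i\max\{\tfrac3{16},\tfrac14-Z_{j,i}\},$$
where the $Z_{j,i}$ are independent exponential variables of rate $\gamma$. The pieces are scheduled as in Section 3.1, with independent capacities.

**Theorem 8.** *Preferential BSPPT is anomaly-free. On instances with at most $n$ jobs, its competitive ratio is $O(\nu+\log\log n)$ if $y_j\le x_j\le\nu y_j$ for all $j$, and $O(\nu\log n)$ for arbitrary predictions.*

A two-sided tolerance $(\mu_1,\mu_2)$ reduces to this form by using the predictions $\max\{1,y_j/\mu_1\}$ and $\nu=\mu_1\mu_2$.

*Proof.* Lemma 7 gives anomaly-freeness. Since $8\nu\le2^\Delta<16\nu$, conditions (C1) and (C2) always hold with $B=4\nu$ and $A=8$. A non-empty piece of class $i$ that is not the last one of its job has length at least $\frac3{16}2^{i+1}-\frac142^i=2^i/8$.

*Consistency.* Suppose $y_j\le x_j\le\nu y_j$. The piece of class $c_j$ starts by $2^{c_j}/4\le y_j/2$, and the next piece starts after $\nu2^{c_j}>x_j$. So the last class is $c_j$, and the last piece has length at least $2^{c_j}/4$. Condition (C3) holds for all values of the $Z_{j,i}$, and Lemma 5 applies.

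*Robustness.* Fix $t$, $S$ and $k\ge1$ as in Step I, and a class $c$ in the window. Neither $S$ nor the window is random. Call a non-empty piece of class $c$:

- *short* if its length is less than $2^c/(4\gamma)$;
- *clipped* if $c\ge2$ and $Z_{j,c}\ge1/16$;
- *unlucky* if it is short and not clipped.

The expected number of clipped pieces of class $c$ is at most $ne^{-\gamma/16}=1$. A short piece is the last one of its job, and pieces of class 1 are never short.

Let $c\ge2$ and $z=\frac14-x_j/2^c$. If the class-$c$ piece of $j$ can be non-empty, it is non-empty exactly when $Z_{j,c}>z$. It is unlucky only if, in addition, $Z_{j,c}<z+1/(4\gamma)$. By memorylessness, a non-empty piece is unlucky with conditional probability at most $1/4$.

Condition on which jobs outside $S$ have a non-empty piece of class $c$, and list these pieces from newest to oldest. They are unlucky independently. Let $U_c\ge0$ be the largest excess of unlucky pieces over other pieces in a prefix of the list. Comparison with a walk that goes up with probability $1/4$ and down otherwise gives $\Pr[U_c\ge i]\le3^{-i}$. Thus $\mathbb EU_c\le1/2$.

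The pieces of the list that are unfinished at $t$ form a prefix. Their number is therefore at most $U_c$ plus twice the number of them that are not unlucky. Each of the latter is started, or clipped, or unstarted and not short. At most one is started. By Lemma 3(ii), at most $4\gamma\delta_{v(c)}/2^c$ are unstarted and not short.

Inequality (3) holds for every outcome, and the window has $O(\log(n\nu))$ classes. So the expected number of active jobs with last class in the window is at most
$$k+72\gamma Bk+O(\log(n\nu))=O(\nu\log n)\,k.$$
Integrating and adding (1) completes the proof. ∎

## 4 Lower Bounds

In this section a *rule* receives all release dates, all predictions, and all actual processing times $x_j\in[y_j,\mu y_j]$ in advance. It outputs a feasible schedule, possibly at random. Definition 1 is required only within these ranges. Every online algorithm is such a rule.

### 4.1 Nearly Exact Predictions

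The first bound also covers rules whose anomalies are limited to a factor $\rho\ge1$. The case $\rho=1$ is anomaly-freeness in expectation.

**Theorem 9.** *Let $L\ge3$ be an integer and $\mu\ge1+1/L$. Suppose a rule satisfies $\mathbb EF_j(x)\le\rho\,\mathbb EF_j(x')$ for all $j$ whenever $x\le x'$. If it has ratio $c$ on instances with at most $(3L)^{L+3}$ jobs, then $c\rho\ge(\ln L-1)/12$. In particular, $c\rho=\Omega(\log\log n)$ for every fixed $\mu>1$.*

*Proof.* We may assume $c\le L/6$, as otherwise the claim is immediate.

There are $L$ main jobs, with $y_j=(3L)^{L-j+2}$ and $r_j=\sum_{i<j}y_i$. Let $T=\sum_{j\le L}y_j$ and $D=(L+2)T$. A stream of $D$ jobs, each with predicted and actual size 1, is released at times $T,T+1,\dots,T+D-1$. There are at most $(3L)^{L+3}$ jobs in total.

Put $d_l=y_l/L$. We use three families of processing times, in which all unmentioned jobs have $x_j=y_j$.

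- In $\alpha^i$, job $i$ has size $y_i+d_i$.
- In $\beta^l$, every job $j\le l$ has size $y_j+d_l$.
- In $\omega^{i,l}$, for $i\le l$, job $i$ has size $y_i+d_l$.

All sizes lie in the allowed ranges. Moreover, $\omega^{i,l}\le\alpha^i$ and $\omega^{i,l}\le\beta^l$.

In each case, all main jobs but one can be finished by time $T$. For $\alpha^i$ and $\omega^{i,l}$, omit job $i$. For $\beta^l$, omit job $l$, whose slot absorbs the extra work $(l-1)d_l\le y_l$. Running the omitted job after the stream gives
$$\mathrm{OPT}\le(L-1)T+D+(3T+D)=3D.$$
Write $\varphi_j(x)=\mathbb EF_j(x)/D$. Then $\sum_j\varphi_j(x)\le3c$ for all these vectors.

Consider $\omega^{i,l}$ at a time in $[T,T+D)$. Under any schedule, the jobs released from $r_i$ on have at least $d_l$ unfinished work. The main jobs after $l$ have total size at most $2d_l/3$. So if jobs $i,\dots,l$ are all complete, at least $d_l/3\ge L$ stream jobs are active.

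The expected duration of this situation is at most $3cD/L\le D/2$. During the rest of $[T,T+D)$, one of the jobs $i,\dots,l$ is active. Hence $\sum_{j=i}^l\varphi_j(\omega^{i,l})\ge1/2$, and the assumption on anomalies gives
$$\sum_{j=i}^l\min\{\varphi_j(\alpha^i),\varphi_j(\beta^l)\}\ge\frac1{2\rho}\qquad(1\le i\le l\le L).\tag{4}$$

Multiply (4) by $1/(l-i+1)$ and sum over all pairs. The multipliers add up to $\sum_{s=1}^L(L-s+1)/s\ge L(\ln L-1)$.

On the left, bound the minimum by $\varphi_j(\alpha^i)$ if $l-j\le j-i$, and by $\varphi_j(\beta^l)$ otherwise. A term $\varphi_j(\alpha^i)$ then occurs at most $j-i+1$ times, each with multiplier at most $1/(j-i+1)$. Its total coefficient is at most 1, and the same holds for $\varphi_j(\beta^l)$. Therefore
$$\frac{L(\ln L-1)}{2\rho}\le\sum_{i,j}\varphi_j(\alpha^i)+\sum_{l,j}\varphi_j(\beta^l)\le6cL .$$
For the last claim, take $L=\Theta(\log n/\log\log n)$. ∎

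### 4.2 Large Distortion

A non-clairvoyant algorithm pays for finding out that a job is long. The next proof shows that an anomaly-free rule obeys the same accounting, even though it knows the sizes.

**Theorem 10.** *Every anomaly-free rule, possibly randomized, has ratio $\Omega(\min\{\mu,\log n\})$ on instances with at most $n$ jobs.*

*Proof.* Let $M=\lfloor\min\{\mu,(\log n)/5\}\rfloor$. We may assume $M\ge2$. Put $q=2^{1-M}$ and $m=q^{-3}$.

At time 0, release a batch of $m$ jobs with prediction 1. Their sizes are independent in $\{1,\dots,M\}$, with $\Pr[x_j>s]=2^{-s}$ for integers $0\le s<M$. Thus $\Pr[x_j=M]=q$, and
$$\mathbb E(x_j-s)^+\le2\Pr[x_j>s]\qquad(s=0,\dots,M).\tag{5}$$
Let $T=m\,\mathbb Ex_1-mqM/2$ and $D=mM/q$. Release a stream of unit jobs, with prediction 1, at times $T,\dots,T+D-1$. The number of jobs is $m+D\le2^{5M}\le n$.

Fix the coins of the rule and a time $t\in[T,T+D)$. For a batch job $j$, let $z_j$ be the largest $s\in\{1,\dots,M\}$ such that $j$ completes by $t$ when its size is replaced by $s$. Set $z_j=0$ if there is none. Then $z_j$ is independent of $x_j$, and $j$ is active at $t$ if $x_j>z_j$.

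Now shrink all batch jobs simultaneously, to $x'_j=\max\{1,\min\{x_j,z_j\}\}$. If $z_j\ge1$, then $x'$ is at most the vector obtained from $x$ by replacing $x_j$ with $z_j$. By anomaly-freeness, $j$ completes by $t$ under $x'$. Since $x'\le x$, so does every stream job that completes by $t$ under $x$. If there are $N_0$ such stream jobs, feasibility of the schedule for $x'$ gives
$$\sum_{j\le m}\min\{x_j,z_j\}+N_0\le t.$$

At least $t-T$ stream jobs have been released. So the number $N_1$ of stream jobs active under $x$ satisfies
$$\sum_{j\le m}(x_j-z_j)^++N_1\ge\sum_{j\le m}x_j-T.$$
Taking expectations and using (5), at least $mqM/4$ jobs are active at $t$ in expectation. The expected flow time is thus at least $mqMD/4$.

For comparison, run the batch jobs of size less than $M$ until time $T$, then the stream, and then everything left. The total size of these smaller jobs has mean $T-mqM/2$ and variance at most $mM^2/4$. By Chebyshev's inequality, it exceeds $T$ with probability at most $1/(mq^2)=q$. So at most $2mq$ batch jobs wait through the stream in expectation, and
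$$\mathbb E\,\mathrm{OPT}\le2m^2M+(2mq+1)D\le5mqD.$$
Averaging over the coins, the ratio is at least $M/20$ on some instance. ∎

**Corollary 11.** *Fix $\eta>0$. For all $\mu\ge1+\eta$, the best ratio of a randomized anomaly-free algorithm on instances with distortion $\mu$ and at most $n$ jobs is $\Theta(\min\{\mu,\log n\}+\log\log n)$. This holds both for online non-clairvoyant algorithms given $\mu$ and $n$, and for offline clairvoyant rules.*

*Proof.* For the upper bound, use Theorem 6 and Lemma 7 if $\mu\le\log n$, and Theorem 8 with $\nu=1$ otherwise. Theorems 9 and 10 give the lower bound. ∎

## 5 Conclusion

For total flow time on one machine, no constant ratio is compatible with the absence of anomalies, however small the fixed prediction error. The unavoidable loss is an additive $\Theta(\log\log n)$, and a randomized online algorithm loses no more. For a fixed tolerance and a known bound on the number of jobs, the same guarantee can be combined with optimal $O(\log n)$ robustness.

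Our upper bounds use randomness, and we do not know the best ratio of a deterministic anomaly-free algorithm. It is also open whether the factor $\nu$ in the robustness of Theorem 8 is necessary, and what the price of avoiding anomalies is with weights or on multiple machines.

## References

[Alon and Schieber, 1987] N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

[Azar *et al.*, 2021] Y. Azar, S. Leonardi, and N. Touitou. Flow time scheduling with uncertain processing time. In *STOC*, 2021.

[Azar *et al.*, 2022] Y. Azar, S. Leonardi, and N. Touitou. Distortion-oblivious algorithms for minimizing flow time. In *SODA*, 2022.

[Bampis *et al.*, 2022] E. Bampis, K. Dogeas, A. Kononov, G. Lucarelli, and F. Pascual. Scheduling with untrusted predictions. In *IJCAI*, 2022.

[Baruah and Burns, 2006] S. Baruah and A. Burns. Sustainable scheduling analysis. In *RTSS*, 2006.

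[Becchetti and Leonardi, 2004] L. Becchetti and S. Leonardi. Nonclairvoyant scheduling to minimize the total flow time on single and parallel machines. *J. ACM*, 51(4), 2004.

[Becchetti *et al.*, 2004] L. Becchetti, S. Leonardi, A. Marchetti-Spaccamela, and K. Pruhs. Semi-clairvoyant scheduling. *Theor. Comput. Sci.*, 324(2–3), 2004.

[Bruchhold *et al.*, 2026] S. Bruchhold, F. Eberle, A. Lindermayr, and M. Skutella. Deterministic nonclairvoyant flow-time scheduling. arXiv:2612.39076, 2026.

[Buttazzo *et al.*, 2013] G. Buttazzo, M. Bertogna, and G. Yao. Limited preemptive scheduling for real-time systems: A survey. *IEEE Trans. Ind. Informatics*, 9(1), 2013.

[Graham, 1969] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.*, 17(2), 1969.

[Gupta *et al.*, 2026] A. Gupta, A. Kumar, D. Panigrahi, and Z. Wang. An optimal online algorithm for robust flow time scheduling. In *SODA*, 2026.

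[Ha and Liu, 1994] R. Ha and J. W. S. Liu. Validating timing constraints in multiprocessor and distributed real-time systems. In *ICDCS*, 1994.

[Kalyanasundaram and Pruhs, 2003] B. Kalyanasundaram and K. Pruhs. Minimizing flow time nonclairvoyantly. *J. ACM*, 50(4), 2003.

[Lassota *et al.*, 2023] A. Lassota, A. Lindermayr, N. Megow, and J. Schlöter. Minimalistic predictions to schedule jobs with online precedence constraints. In *ICML*, 2023.

[Lindermayr and Megow, 2022] A. Lindermayr and N. Megow. Permutation predictions for non-clairvoyant scheduling. In *SPAA*, 2022.

[Motwani *et al.*, 1994] R. Motwani, S. J. Phillips, and E. Torng. Non-clairvoyant scheduling. *Theor. Comput. Sci.*, 130(1), 1994.

[Purohit *et al.*, 2018] M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. In *NeurIPS*, 2018.

[Schrage, 1968] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Oper. Res.*, 16(3), 1968.
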